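\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\prox}{prox}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Low-Rank-plus-Sparse Drift Estimation without Incoherence or Fast Mixing for High-Dimensional L\'evy-Driven Ornstein--Uhlenbeck Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
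We estimate the drift of a $d$-dimensional L\'evy-driven Ornstein--Uhlenbeck process from $n$ observations over a horizon $T$, when the drift is close to a rank-$r$ plus $s$-sparse matrix. An estimator built from pairwise tests satisfies a Frobenius oracle inequality with the minimax remainder $\{rd+s\log(ed^2/s)+\log(1/\delta)\}/T$. No condition links the two components, and the noise needs only two moments. There is no discretization or truncation term at any mesh below the aliasing limit. If the stationary covariance has trace $O(d)$, it suffices that $T\gtrsim d\log(d/\delta)$ and $n\gtrsim d^2\log(d/\delta)$, and the constants depend neither on the largest stationary variance nor on the mixing rate. The horizon $d\log d$ is optimal. The condition on $n$ is removed for Brownian noise and relaxed for well-conditioned small-ball designs. We also show that the non-cancellation assumption of the earlier theory cannot be satisfied, and we give a polynomial-time estimator under an explicit incoherence condition.
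\end{abstract}

\section{Introduction}

The drift matrix of a multivariate Ornstein--Uhlenbeck (OU) process describes how its coordinates pull on one another. In high dimension it can be estimated accurately only if it has structure. Sparse drifts have been treated for Brownian noise by \citet{GM}, and for L\'evy noise by \citet{DS} and \citet{DJ}. Systems with a few common modes lead to the larger model $A_0=L_0+S_0$, with $L_0$ of rank $r$ and $S_0$ having $s$ nonzero entries.

The data are the values at $t_k=k\Delta$, $0\le k\le n$, of the stationary solution of
\begin{equation}\label{eq:ou}
dX_t=-A_0X_t\,dt+dZ_t,
\end{equation}
and $T=n\Delta$. For this problem \citet[Theorems 3--4 and Corollary 1]{Pal} states that a nuclear-plus-$\ell_1$ penalized estimator satisfies
\begin{equation}\label{eq:old}
\|\widehat A-A_0\|_F^2\lesssim d^2\Delta^2+\frac dT+\frac{\gamma(\Delta)}{T}\{rd+s\log d\}.
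\end{equation}
The factor $\gamma(\Delta)$ grows linearly with the largest eigenvalue of the localized stationary covariance. The hypotheses include more than two moments, a horizon of order at least $d^2$ when jumps are present, and a restricted non-cancellation condition on $(L_0,S_0)$. A minimax lower bound is left open.

Our main result, Theorem~\ref{thm:main}, gives a different estimator for which, with probability at least $1-\delta$,
\begin{equation}\label{eq:new}
\|\widehat A-A_0\|_F^2\lesssim\frac{rd+s\log(ed^2/s)+\log(1/\delta)}{T}.
\end{equation}
The estimator adapts to $(r,s)$ and tolerates approximate structure. The result improves on \eqref{eq:old} in four respects.

First, nothing is assumed about the relative position of $L_0$ and $S_0$. They may be arbitrarily large and almost cancel. This matters because the non-cancellation condition behind \eqref{eq:old} fails for every nonzero decomposition (Proposition~\ref{prop:cone}).

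Second, slowly reverting common modes are allowed. Take $A_0=I-(1-1/d)uu^\top$ with $|u|=1$, and unit noise covariance. The largest stationary variance and the relaxation time are both of order $d$. Hence \eqref{eq:old} is no better than the unstructured rate $d^2/T$, whereas \eqref{eq:new} gives $d\log d/T$.

Third, the discretization and truncation terms disappear and two moments suffice. If $\E|X_0|^2=O(d)$, we need $T\gtrsim d\log(d/\delta)$ and $n\gtrsim d^2\log(d/\delta)$. Every regime of \citet[Table 1]{Pal}, including the Brownian one, implies both conditions. For Brownian noise we need no condition on $n$. For well-conditioned small-ball designs, $n$ need only exceed a multiple of the numerator in \eqref{eq:new}.

Fourth, the rate, the horizon $d\log d$, and the mesh limit $\Delta\|A_0\|_\op<\pi$ are all optimal (Theorem~\ref{thm:lower}).

Related bounds for low-rank-plus-sparse matrices restrict the spikiness of $L_0$, as in \citet{ANW} and, for vector autoregressions, \citet{BLM}, or assume incoherence \citep{CSPW,HKZ,CF}. \citet{MPP} obtain the rate $rd\log T/T$ for symmetric, purely low-rank drifts under Brownian noise and continuous observation.

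The proof adapts several known tools. Selection by tests on a net follows \citet{Bir}, in the min--max form of \citet{AC} and \citet{BBS}. The influence functions follow \citet{Cat} and \citet{Min}. The packing bound combines the random separation argument of \citet{Dud} with the theorem of \citet{War}, which \citet{PR} applied to matrix rigidity; see \citet{ZK} for covering numbers of general semialgebraic sets. Our tests use predictable instruments generated by the decorrelation recursion of \citet{DMST}. The main probabilistic step shows that these instruments approximately invert the design with no logarithmic loss and no upper bound on its spectrum. A second step shows that clipping around a crude pilot gives sub-Gaussian tests at all distances, even when the model complexity exceeds $n$.

The main estimator requires an exhaustive search. Section~\ref{sec:comp} gives a polynomial-time alternative for incoherent decompositions.

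\section{Model, observations, and estimator}

\subsection{The stationary model}

We write $|\cdot|$ for the Euclidean norm. The Frobenius, operator, nuclear, entrywise $\ell_1$ and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_\op$, $\|\cdot\|_*$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The matrix units are $E_{ij}$.

Let $Z$ be a square-integrable L\'evy martingale, let all eigenvalues of $A_0$ have positive real part, and let $X$ be the stationary solution of \eqref{eq:ou}. Put
\[
\Sigma_Z=\E Z_1Z_1^\top,\qquad \Sigma=\E X_0X_0^\top,\qquad \zeta_t=X_t-e^{-tA_0}X_0 .
\]
The innovation $\zeta_t$ is centered and independent of $X_0$. The unit of time is chosen so that $\Delta\le1$.

\begin{assumption}\label{ass}
There are known numbers $M\ge1$, $a\le M$, $\vartheta<\pi$ and $D\ge d$ such that:
\begin{enumerate}
\item $\Sigma_Z\preceq MI$ and $\tr\Sigma\le D$;
\item $\|A_0\|_\op\le a$ and $a\Delta\le\vartheta$;
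\item $\E[\zeta_t\zeta_t^\top\ind\{|\zeta_t|^2\le MD\}]\succeq M^{-1}I$ for $1\le t\le4$.
\end{enumerate}
\end{assumption}

Constants $c,C>0$ depend only on $(M,\vartheta)$ and may change from line to line. Throughout, $\delta\in(0,1/8]$ and $\ell=\log(2D/\delta)$.

For bounded $\Sigma_Z$ and $A_0$, part 3 holds with a dimension-free $M$ in each of the following cases. Here $v$ is any unit vector.
\begin{itemize}
\item[(a)] \emph{$\Sigma_Z\succeq cI$ and the jumps have norm $O(\sqrt d)$.} The fourth-cumulant formula gives $\E\ip v{\zeta_t}^2|\zeta_t|^2=O(d)$, and Markov's inequality applies.
\item[(b)] \emph{The Brownian covariance is at least $cI$.} Condition on the jump part, and use (a) and symmetry for the Gaussian part.
\item[(c)] \emph{The setting of \citet{Pal} with uniform constants.} By this we mean that $\|e^{-tA_0}\|_\op$ decays at a uniform exponential rate, $\Sigma\preceq KI$, and $\E[X_0X_0^\top\ind\{|X_0|\le b\}]\succeq c_0I$ with $b=O(\sqrt d)$. Enlarge $b$ so that $b^2\ge Kd$, and rescale time so that $\|e^{-tA_0}\|_\op^2\le c_0/(8K)$ for $t\ge1$. By independence,
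\[
c_0\le \tfrac{c_0}4+2\E\ip v{\zeta_t}^2\ind\{|\zeta_t|\le2b\}+2K\,\Pp(|e^{-tA_0}X_0|>b),
\]
and the last term is at most $c_0/4$.
\end{itemize}

For $0\le r\le d$ and $1\le s\le d^2$, define
\[
\mathcal M_{r,s}=\{L+S:\rank L\le r,\ \|S\|_0\le s\},\qquad N_{r,s}=rd+s\log(ed^2/s).
\]
The oracle risk is
\begin{equation}\label{eq:risk}
\mathcal R=\inf_{r,s}\ \inf_{\bar A\in\mathcal M_{r,s}}\Big\{\|\bar A-A_0\|_F^2+\frac{N_{r,s}+\log(1/\delta)}T\Big\}.
\end{equation}
We treat three regimes, any one of which suffices.
\begin{itemize}
\item[(L)] \emph{General L\'evy noise:} $n\ge CD^2\ell$.
\item[(B)] \emph{Brownian noise:} $Z$ has no jumps.
\item[(S)] \emph{Small-ball design:} $\Sigma\preceq MI$; $\E|\ip v{\zeta_t}|\ge M^{-1}$ for $|v|=1$ and $1\le t\le4$; and $\Delta\mathcal R\le c$.
\end{itemize}
The $L^1$ bound in (S) holds in case (b). By H\"older's inequality it also holds if the variables $\ip v{\zeta_t}$ have bounded $p$th moments for some $p>2$.

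\subsection{Exact transition and predictable instruments}

Let $\sigma^2=Me^{2M}$ and $\Theta(A)=(I-e^{-\Delta A})/(\sigma\sqrt\Delta)$. With $\Theta_0=\Theta(A_0)$,
\begin{equation}\label{eq:reg}
y_k:=\frac{X_{t_{k-1}}-X_{t_k}}{\sigma\sqrt\Delta}=\Theta_0X_{t_{k-1}}+\epsilon_k .
\end{equation}
The vector $\epsilon_k$ is centered, is independent of the past, and has covariance at most $I$. Also $\|\Theta_0\|_\op\le\sqrt M$. We write $\E_{k-1}$ for expectation given the path up to $t_{k-1}$.

Let $m=\lceil1/\Delta\rceil$. After discarding a time interval of length at most $8$, we may assume $n=4mJ$ for an integer $J\asymp T$. Split the indices into two halves. Set
\[
U_k=X_{t_{k-1}}\ind\{|X_{t_{k-1}}|\le R\},\qquad R=C_R\sqrt D,\qquad \gamma=2^{12}M/n .
\]
On each half, start from the identity matrix and compute
\begin{equation}\label{eq:instr}
z_k=Q_{k-1}U_k,\qquad Q_k=Q_{k-1}(I-\gamma U_kU_k^\top).
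\end{equation}
Let $Q$ be the final matrix of the half under consideration. The first half is used only in regime (L), to form the pilot
\[
\widetilde\Theta=\gamma\sum_{k\le n/2}y_k\ind\{|y_k|\le\eta\}\,z_k^\top\,(I-Q^\top)^{-1},\qquad \eta=C_\eta R\sqrt d .
\]
We put $\widetilde\Theta=0$ if the inverse does not exist.

\subsection{Candidates and tests}

For each $(r,s)$ fix a maximal $\sqrt{N_{r,s}/T}$-separated subset of $\mathcal M_{r,s}\cap\{\|A\|_F\le2a\sqrt d\}$ in Frobenius norm. List the points of all these finite sets as $A_j$, and let $N_j$ be the corresponding $N_{r,s}$. In regime (S), keep only those with $N_j\le\varepsilon n$. Let $\Pi$ be the Frobenius projection onto $\mathcal K=\{\|A\|_\op\le a\}$, and set
\[
\Theta_j=\Theta(\Pi A_j),\qquad w_j=N_j+T\|A_j-\Pi A_j\|_F^2 .
\]
For a pair $(i,j)$ put $H=\Theta_j-\Theta_i$ and $\bar\Theta=(\Theta_i+\Theta_j)/2$. Let $\chi(u)=(-1)\vee(u\wedge1)$. Define $\mathsf T(i,j)=\sum_{k>n/2}\tau_k$, where
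\[
\tau_k=\begin{cases}
\chi\big(\frac18\ip{y_k-\widetilde\Theta U_k}{Hz_k}\big)+\frac18\ip{(\widetilde\Theta-\bar\Theta)U_k}{Hz_k}&\text{in (L)},\\[3pt]
\frac18\ip{y_k-\bar\Theta U_k}{Hz_k}&\text{in (B)},\\[3pt]
\arsinh\big(\frac18\ip{y_k-\bar\Theta U_k}{HU_k}/(1\vee|HU_k|)\big)&\text{in (S)}.
\end{cases}
\]
In each case $\mathsf T(j,i)=-\mathsf T(i,j)$. The estimator is
\begin{equation}\label{eq:est}
\widehat A=\Pi A_{\hat\imath},\qquad \hat\imath\in\arg\min_i\ \max_j\{\mathsf T(i,j)+\kappa w_i-\kappa w_j\}.
\end{equation}
The constants $C_R,C_\eta,\varepsilon,\kappa$ depend only on $(M,\vartheta)$ and are fixed in Section~\ref{sec:prob}.

\section{Low-rank--sparse geometry with cancellation}

We first examine the earlier structural assumption. Let $\bar L=U\Lambda V^\top$ be a compact SVD, let $\mathcal T=\{UY^\top+Y'V^\top\}$ be its tangent space, and let $\Omega$ be the support of $\bar S$. \citet{Pal} considers the cone of pairs $(H_L,H_S)$ with
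\[
\|P_{\mathcal T^\perp}H_L\|_*+\rho\|P_{\Omega^c}H_S\|_1\le4\big(\|P_{\mathcal T}H_L\|_*+\rho\|P_\Omega H_S\|_1\big).
\]
Assumption 2 of that paper requires $\mu_\rho<1$, where $\mu_\rho$ is the supremum of $|\ip{H_L}{H_S}|/(\|H_L\|_F\|H_S\|_F)$ over the cone. Its proofs use only the consequence
\begin{equation}\label{eq:compat}
\|H_L+H_S\|_F\ge\alpha(\|H_L\|_F^2+\|H_S\|_F^2)^{1/2}\quad\text{on the cone}.
\end{equation}

\begin{proposition}\label{prop:cone}
If $(\bar L,\bar S)\ne(0,0)$ and $\rho>0$, then $\mu_\rho=1$. If moreover $\rho\le1$ and \eqref{eq:compat} holds with $\alpha>0$, then $\alpha^{-1}\ge\sqrt q/4-1$, where $q=\rank\bar L+\rho^2\|\bar S\|_0$.
\end{proposition}

\begin{proof}
For small $t>0$ the cone contains $(t\bar S,\bar S)$ if $\bar S\neq0$, and $(\bar L,t\bar L)$ if $\bar L\ne0$. The two members of each pair are parallel, so $\mu_\rho=1$.

Now take $t=q/4$, $H_L=UV^\top+tE_{11}$ and $H_S=\rho\operatorname{sign}(\bar S)-tE_{11}$. The left side of the cone inequality is at most $2t=q/2$, and the right side is at least $4(q-3t)=q$. Thus \eqref{eq:compat} gives $\sqrt{2q}\ge\alpha(\sqrt2\,t-\sqrt q)$.
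\end{proof}

The tuning in \citet{Pal} has $\rho^2\asymp\log d/d$, and an invertible $A_0$ has $r+s\ge d$. So even if \eqref{eq:compat} is assumed directly, the factor $\alpha^{-2}$ hidden in \eqref{eq:old} is at least of order $(rd+s\log d)/d\gtrsim\log d$. We therefore work with the set of sums and never separate the components.

\begin{lemma}\label{lem:pack}
There is a universal $C_0$ such that, for $u\ge1$ and $h>0$, an $h$-separated subset of $\mathcal M_{r,s}$ contained in a Frobenius ball of radius $uh$ has at most $(2u)^{C_0N_{r,s}}$ points.
\end{lemma}

\begin{proof}
Let $B_1,\dots,B_K$ be the points, $B$ the center of the ball, and $t=uh$. The vectors $v_i=(B_i-B,t)\in\mathbb R^{d^2+1}$ satisfy $|v_i|^2\le2t^2$ and $|v_i\wedge v_j|\ge th$ for $i\neq j$. Their pairwise angles are therefore at least $1/(2u)$. A standard Gaussian linear form gives a fixed pair opposite signs with probability at least $1/(2\pi u)$.

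Put $p=2rd+s$ and $q=p\vee\lceil4\pi u\log K\rceil$. By a union bound, there are $q$ linear forms under which the $v_i$ have distinct sign vectors in $\{\pm1\}^q$.

Fix a support of size $s$ for $S$, and write $L=YY'^\top$ with $Y,Y'\in\mathbb R^{d\times r}$. The forms, evaluated at $(L+S-B,t)$, are polynomials of degree at most two in $p$ variables. By \citet[Theorem 3]{War}, $q\ge p$ such polynomials realize at most $(8eq/p)^p$ vectors in $\{\pm1\}^q$. Sum over supports and use $q/p\le14u\{1\vee(\log K)/p\}$ and $\log(1\vee x)\le x/2$. This gives
\[
\log K\le s\log(ed^2/s)+p\log(112eu)+\tfrac12\log K .
\]
Since $p\le2N_{r,s}$, the claim follows.
\end{proof}

Let $\Psi(x)=x$ in regimes (L) and (B), and $\Psi(x)=n\log(1+x/n)$ in regime (S). In both cases $\Psi$ is increasing and concave, $\Psi(0)=0$, and $\Psi(x)\le x$. The scaled loss of candidate $j$ is
\[
\Lambda_j=T\|\Pi A_j-A_0\|_F^2 .
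\]

\begin{lemma}\label{lem:weights}
Let $\varepsilon\in(0,1]$ and $C_1=2C_0+3$. There are deterministic numbers $x_j$ with $\sum_je^{-x_j}\le1$ and
\[
x_j\le C_1\big\{\varepsilon\Psi(\Lambda_j)+(2+\log(1/\varepsilon))w_j\big\}.
\]
\end{lemma}

\begin{proof}
Put $d_j=T\|A_j-A_0\|_F^2$ and $x_j=C_1N_j\log(2+d_j/N_j)$. Fix $(r,s)$, write $N=N_{r,s}$, and let $u\ge1$ be an integer. By Lemma~\ref{lem:pack}, at most $(u+1)^{2C_0N}$ points of this net have $u-1\le\sqrt{d_j/N}<u$. For these points $2+d_j/N\ge u+1$. The net thus contributes at most $\sum_{u\ge1}(u+1)^{-3N}\le e^{-N}\le e^{-r-s}$, and these bounds sum to less than one.

Next, $d_j\le2\Lambda_j+2w_j$ and $N_j\le w_j$. Hence
\[
x_j/C_1\le N_j\log(1+\Lambda_j/N_j)+2w_j\le N_j\log(1+\varepsilon\Lambda_j/N_j)+(2+\log(1/\varepsilon))w_j .
\]
The first term on the right is at most $\varepsilon\Lambda_j$. In regime (S) it is at most $\varepsilon\Psi(\Lambda_j)$, because $N_j/\varepsilon\le n$ and $y\mapsto y\log(1+\Lambda_j/y)$ is increasing.
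\end{proof}

The matrix exponential does not preserve $\mathcal M_{r,s}$. It does preserve distances up to constants, which is all we need.

\begin{lemma}\label{lem:exp}
For $A,A'\in\mathcal K$,
\[
cT\|A-A'\|_F^2\le n\|\Theta(A)-\Theta(A')\|_F^2\le CT\|A-A'\|_F^2 .
\]
\end{lemma}

\begin{proof}
Let $B=-\Delta A$, $B'=-\Delta A'$, $\mathcal DH=BH-HB'$ and $g(z)=(e^z-1)/z$. Then
\[
e^B-e^{B'}=\int_0^1e^{tB}(B-B')e^{(1-t)B'}dt=[g(\mathcal D)(B-B')]\,e^{B'} .
\]
The integral gives the upper bound. For the Frobenius norm, $\mathcal D$ has operator norm at most $2\vartheta<2\pi$. The Taylor series of $1/g$ has radius of convergence $2\pi$, so the norm of $g(\mathcal D)^{-1}$ is bounded in terms of $\vartheta$ alone. Together with $\|e^{-B'}\|_\op\le e^\vartheta$, this gives the lower bound.
\end{proof}

\section{A deterministic selection inequality}

\begin{definition}
For a candidate $o$ and numbers $b,B>0$, the event $\mathcal E(o,b,B)$ is
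\[
\mathsf T(o,j)\le B-b\Psi(\Lambda_j)+\kappa w_j\qquad\text{for all }j .
\]
\end{definition}

\begin{theorem}\label{thm:det}
On $\mathcal E(o,b,B)$, the estimator \eqref{eq:est} satisfies
\[
b\,\Psi\big(T\|\widehat A-A_0\|_F^2\big)\le2(B+\kappa w_o).
\]
\end{theorem}

\begin{proof}
The maximum in \eqref{eq:est} at $i=o$ is at most $B+\kappa w_o$. The same bound therefore holds at $i=\hat\imath$. Choosing $j=o$ there and using antisymmetry,
\[
B+\kappa w_o\ge-\mathsf T(o,\hat\imath)+\kappa w_{\hat\imath}-\kappa w_o\ge b\Psi(\Lambda_{\hat\imath})-B-\kappa w_o.\qedhere
\]
\end{proof}

\section{Probabilistic verification of the tests}\label{sec:prob}

In this section Assumption~\ref{ass} holds and $T\ge CD\ell$ with $C$ sufficiently large.

\subsection{Two martingale inequalities}

The first lemma is standard. For a matrix $Y$, let $\chi(Y)$ be obtained by capping its singular values at one.

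\begin{lemma}\label{lem:matrix}
Let $G_k$ and $Y_k$ be finite sequences of square-integrable $q\times q$ matrices adapted to a filtration, with conditional expectations $\E_{k-1}$. Let $x>0$.
\begin{enumerate}
\item If $0\preceq G_k\preceq\beta I$, then with probability at least $1-qe^{-x}$,
\[
\textstyle\sum G_k\succeq\frac12\sum\E_{k-1}G_k-\beta xI .
\]
\item With probability at least $1-2qe^{-x}$,
\[
\textstyle\big\|\sum\{\chi(Y_k)-\E_{k-1}Y_k\}\big\|_\op\le\big\|\sum\E_{k-1}Y_kY_k^\top\big\|_\op\vee\big\|\sum\E_{k-1}Y_k^\top Y_k\big\|_\op+x .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For bounded adapted symmetric $W_k$, the process $\tr\exp(\sum W_k-\sum\log\E_{k-1}e^{W_k})$ is a supermartingale \citep[Section 2]{Tro}. Since $\log B\preceq B-I$, we obtain
\[
\textstyle\sum W_k\preceq\sum(\E_{k-1}e^{W_k}-I)+xI
\]
outside an event of probability at most $e^{-x}$ times the dimension. For part 1 take $W_k=-G_k/\beta$ and use $e^{-u}\le1-u/2$ on $[0,1]$. For part 2 let $W_k$ be the symmetric dilation of $\chi(Y_k)$ and use
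\begin{equation}\label{eq:chi}
e^{\chi(u)}\le1+u+u^2\qquad(u\in\mathbb R).\qedhere
\end{equation}
\end{proof}

A \emph{skeleton} is a subsequence $V_j=X_{t_{i+2mj}}$, $j\ge0$, for a fixed $i$. It is a stationary autoregression with matrix $F=e^{-2m\Delta A_0}$. Since $2\le2m\Delta\le4$, its innovation covariance $\Sigma_\zeta$ is at least $M^{-1}I$.

\begin{lemma}\label{lem:lyap}
Let $q$ be a nonnegative quadratic form such that $b(v):=q(v)-q(Fv)\ge gq(v)$ for some $g>0$ and all $v$. Put $\beta=\E b(V_0)$. For $t,x>0$, with probability at least $1-e^{-x}$,
\[
\sum_{j<J}\frac{b(V_j)}{t+b(V_j)}\le\Big(J+\frac1g\Big)\frac\beta t+\frac xg .
\]
In particular, if $x\ge1$ and $J\ge16MDx$, then with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:occ}
\#\{j<J:|V_j|^2>32D\}\le J/4 .
\end{equation}
\end{lemma}

\begin{proof}
Let $L_j=t+gq(V_j)$, so that $t\le L_j\le t+b(V_j)$. By stationarity, $q$ has mean $\beta$ at the innovation. Therefore
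\[
\E[L_{j+1}\mid V_0,\dots,V_j]=L_j-gb(V_j)+g\beta\le L_j\exp\Big(\frac{g\beta}t-\frac{gb(V_j)}{t+b(V_j)}\Big).
\]
Apply Markov's inequality to the resulting supermartingale, using $L_J\ge t$ and $\E L_0\le te^{\beta/t}$.

For \eqref{eq:occ} take $q(v)=\sum_{i\ge0}|F^iv|^2$. Then $b(v)=|v|^2$ and $\beta\le D$. From $\Sigma=\sum_iF^i\Sigma_\zeta(F^i)^\top$ we get $\sum_i\|F^i\|_F^2\le MD$, so $g=1/(MD)$ is admissible. With $t=32D$, the count is at most $(J+MD)/16+2MDx\le J/4$.
\end{proof}

\subsection{Excitation and the instruments}

\begin{lemma}\label{lem:exc}
If $C_R$ is large enough, then for $|v|=1$ and $1\le t\le4$, on $\{|X_0|^2\le32D\}$,
\[
\E\big[\ip v{X_t}^2\ind\{|X_t|\le R\}\mid X_0\big]\ge1/(2M).
\]
In regime (S), also $\Pp(|\ip v{X_t}|\ge2c_1,\ |X_t|\le R\mid X_0)\ge c_1$ for a constant $c_1>0$.
\end{lemma}

\begin{proof}
Let $\xi=\ip v{\zeta_t}$, $u=\ip v{e^{-tA_0}X_0}$ and $G=\{|\zeta_t|\le R/2\}$. For large $C_R$, the event $G$ implies $|X_t|\le R$, and $R^2/4\ge MD$. The covariance of $\zeta_t$ is at most $KI$ with $K=4Me^{8M}$. Hence $p:=\Pp(G^c)\le4K/C_R^2$ and $|\E\xi\ind_G|\le\sqrt{Kp}$. For fixed $u$ and large $C_R$,
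\[
\E(\xi+u)^2\ind_G\ge M^{-1}-2|u|\sqrt{Kp}+u^2/2\ge M^{-1}-2Kp\ge1/(2M).
\]
In regime (S), $\E|\xi+u|\ge|u|\vee(M^{-1}-|u|)\ge(1+|u|)/(3M)$, while $\E(\xi+u)^2\le K+u^2$. The Paley--Zygmund inequality gives $\Pp(|\xi+u|\ge2c_1)\ge2c_1$ with $c_1$ depending only on $M$. Enlarge $C_R$ so that $p\le c_1$.
\end{proof}

The next proposition takes the place of two-sided bounds on the empirical covariance.

\begin{proposition}\label{prop:instr}
On either half of the sample, almost surely,
\begin{equation}\label{eq:ident}
\gamma\sum z_kU_k^\top=I-Q,\qquad\gamma\sum z_kz_k^\top\preceq I,\qquad|z_k|\le R .
\end{equation}
Moreover $\|Q\|_\op\le1/4$ with probability at least $1-\delta/4$.
\end{proposition}

\begin{proof}
By stationarity it suffices to treat the first half. Put $x=\log(8d/\delta)$ and $\beta=2m\gamma R^2$. Since $\beta\le CD/T$, the horizon condition gives $\beta x\le1$. In particular $\gamma R^2\le1$, so all $Q_k$ are contractions. Now \eqref{eq:ident} follows by summing
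\[
Q_{k-1}-Q_k=\gamma z_kU_k^\top,\qquad Q_{k-1}Q_{k-1}^\top-Q_kQ_k^\top=\gamma(2-\gamma|U_k|^2)z_kz_k^\top .
\]
The second identity also shows that $Q_kQ_k^\top$ decreases with $k$.

For $0\le j<J$ let $k_j=2mj$, let $I_j=\{k_j+1,\dots,k_j+2m\}$, and put $G_j=\gamma\sum_{k\in I_j}z_kz_k^\top$. Then $0\preceq G_j\preceq\beta I$. For $k\in I_j$,
\[
Q_{k_j}U_k=z_k+\gamma\sum_{k_j<l<k}\ip{U_l}{U_k}z_l .
\]
The coefficients in this sum form a $2m\times2m$ matrix of operator norm at most $\beta\le1$. Hence, for every $v$,
\[
\sum_{k\in I_j}\ip v{Q_{k_j}U_k}^2\le4\sum_{k\in I_j}\ip v{z_k}^2 .
\]
Suppose $|X_{t_{k_j}}|^2\le32D$. Lemma~\ref{lem:exc} applies to the last $m$ indices of $I_j$ and gives
\[
\E_{k_j}G_j\succeq\frac{\gamma m}{8M}Q_{k_j}Q_{k_j}^\top\succeq\frac{\gamma m}{8M}QQ^\top ,
\]
where the second inequality holds pathwise. By \eqref{eq:occ} and Lemma~\ref{lem:matrix}(1), with probability at least $1-\delta/4$,
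\[
I\succeq\sum_jG_j\succeq\frac12\cdot\frac J2\cdot\frac{\gamma m}{8M}QQ^\top-\beta xI\succeq32\,QQ^\top-I .
\]
The last step uses $\gamma mJ=2^{10}M$. Thus $\|Q\|_\op^2\le1/16$.
\end{proof}

Regime (S) uses a martingale small-ball argument, in the spirit of \citet{SMTJR}.

\begin{proposition}\label{prop:sb}
In regime (S), fix a matrix $E$. With probability at least $1-\delta/2$,
\[
\sum_{k>n/2}|EU_k|^2\le Cn\|E\|_F^2,\qquad\inf_{|v|=1}\#\{k>n/2:|\ip v{U_k}|\ge c_1\}\ge cn .
\]
\end{proposition}

\begin{proof}
We may assume $\|E\|_F=1$. The design points of the second half form $2m$ skeletons of length $J$. Fix one, and let $x=\log(12D/\delta)$.

Put $g=1/(2M^2)$. Then $F\Sigma F^\top=\Sigma-\Sigma_\zeta\preceq(1-2g)\Sigma$. So the form $q(v)=\sum_{i\ge0}(1-g)^{-i}|EF^iv|^2$ is finite and $\E q(V_0)\le C$. Also
\[
b(v)=gq(v)+(1-g)|Ev|^2\ge|Ev|^2 .
\]
For $|v|\le R$ this gives $|Ev|^2\le2R^2b(v)/(R^2+b(v))$. Lemma~\ref{lem:lyap} with $t=R^2$ yields
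\[
\sum_{j<J}|EV_j|^2\ind\{|V_j|\le R\}\le C(J+R^2x)\le CJ
\]
with probability at least $1-e^{-x}$.

Take a $(c_1/R)$-net of the unit sphere with at most $e^{Cd\ell}$ points. For each point $v$ apply Lemma~\ref{lem:matrix}(1), with deviation parameter $c_1J/8$, to the indicators of $\{|\ip v{V_j}|\ge2c_1,\ |V_j|\le R\}$, $1\le j<J$. The total failure probability is at most $e^{Cd\ell-c_1J/8}\le e^{-x}$. On \eqref{eq:occ}, Lemma~\ref{lem:exc} shows that the conditional means sum to at least $c_1J/2$. So each count is at least $c_1J/8$. This extends to all unit vectors with threshold $c_1$ in place of $2c_1$.

A skeleton thus fails one of the two conclusions with probability at most $\delta/(4D)$. By Markov's inequality, with probability at least $1-\delta/2$ the fraction of failing skeletons is at most $1/(2D)$. They contribute at most $nR^2/(4D)\le Cn$ to the first sum. Summing over the other skeletons gives both claims.
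\end{proof}

\subsection{The pilot}

\begin{proposition}\label{prop:pilot}
In regime (L), for $C_\eta$ large enough, $\|\widetilde\Theta-\Theta_0\|_\op\le1/R$ with probability at least $1-\delta/2$.
\end{proposition}

\begin{proof}
Only indices with $U_k\ne0$ contribute. For these put $f_k=\Theta_0U_k$ and $\bar y_k=y_k\ind\{|y_k|\le\eta\}$. Since $|f_k|\le\sqrt MR\le\eta/2$, the conditional probability of $|y_k|>\eta$ is at most $p=4/(C_\eta R)^2$. Therefore
\[
|\E_{k-1}\bar y_k-f_k|\le|f_k|p+\sqrt p\le\frac C{C_\eta R},\qquad\operatorname{Cov}_{k-1}(\bar y_k)\preceq I+pf_kf_k^\top\preceq2I .
\]
By \eqref{eq:ident},
\[
(\widetilde\Theta-\Theta_0)(I-Q^\top)=\gamma\sum(\E_{k-1}\bar y_k-f_k)z_k^\top+\gamma\sum(\bar y_k-\E_{k-1}\bar y_k)z_k^\top .
\]
By Cauchy--Schwarz and \eqref{eq:ident}, the first term has operator norm at most $\sqrt{\gamma n}\,C/(C_\eta R)\le1/(4R)$.

For the second term let $\theta=1/(2\eta R)$ and $Y_k=\theta(\bar y_k-\E_{k-1}\bar y_k)z_k^\top$. Then $\chi(Y_k)=Y_k$, and both variance terms in Lemma~\ref{lem:matrix}(2) are at most $2d\theta^2/\gamma$. Take $x=\log(8d/\delta)$. With probability at least $1-\delta/4$, the second term has norm at most
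\[
2d\theta+\frac{\gamma x}\theta\le\frac1{C_\eta R}+2C_\eta\gamma R^3x\le\frac1{2R},
\]
where we used $\sqrt d\le R$ and $n\ge CD^2\ell$. Finally, $\|(I-Q^\top)^{-1}\|_\op\le4/3$ on the event of Proposition~\ref{prop:instr}.
\end{proof}

\subsection{Exponential bounds for the tests}

\begin{proposition}\label{prop:tests}
In each regime there are constants $\varepsilon,\kappa,b,C$ such that, for every fixed candidate $o$, the event $\mathcal E(o,b,C\Lambda_o+\log(4/\delta))$ has probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Consider the pair $(o,j)$. Put $E=\Theta_0-\Theta_o$, so that $\Theta_0-\bar\Theta=E-H/2$. Let $K_j=\sum_{k>n/2}\log\E_{k-1}e^{\tau_k}$. The variable $\exp(\mathsf T(o,j)-K_j)$ has mean one. By Lemma~\ref{lem:weights}, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:union}
\mathsf T(o,j)\le K_j+x_j+\log(4/\delta)\qquad\text{for all }j .
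\end{equation}
We claim that, with probability at least $1-3\delta/4$,
\begin{equation}\label{eq:cum}
K_j\le Cn\|E\|_F^2-c\Psi(n\|H\|_F^2)\qquad\text{for all }j .
\end{equation}

\emph{Regimes (L) and (B).} In (L), on the event of Proposition~\ref{prop:pilot}, which depends only on the first half,
\begin{equation}\label{eq:second}
\E_{k-1}(y_k-\widetilde\Theta U_k)(y_k-\widetilde\Theta U_k)^\top\preceq2I\qquad\text{whenever }U_k\ne0 .
\end{equation}
By \eqref{eq:chi} in (L), and by the Gaussian moment generating function in (B),
\[
\log\E_{k-1}e^{\tau_k}\le\tfrac18\ip{(E-H/2)U_k}{Hz_k}+\tfrac1{32}|Hz_k|^2 .
\]
Sum over $k$ and apply Proposition~\ref{prop:instr} to the second half:
\[
8\gamma K_j\le\ip{E-H/2}{H(I-Q)}+\tfrac14\|H\|_F^2\le\tfrac54\|E\|_F\|H\|_F-\tfrac18\|H\|_F^2 .
\]
Since $\gamma\asymp1/n$, Young's inequality gives \eqref{eq:cum}.

\emph{Regime (S).} Fix $k$, and let $g=|HU_k|$ and $v=HU_k/(1\vee g)$. Since $|v|\le g$,
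\[
\ip{y_k-\bar\Theta U_k}v=\ip{\epsilon_k}v+\ip{EU_k}v-\tfrac12g|v|\le\ip{\epsilon_k}v+|EU_k|^2-\tfrac14g|v| .
\]
Put $h=g|v|/32$ and $u=\ip{\epsilon_k}v/8-h$. The function $\arsinh$ is increasing and $1$-Lipschitz, so $\tau_k\le|EU_k|^2/8+\arsinh u$. The conditional variance of $u$ is at most $q=|v|^2/64\le1\wedge(h/2)$. Using $e^{\arsinh u}=u+\sqrt{1+u^2}$ and Jensen's inequality,
\[
\E_{k-1}e^{\arsinh u}\le\sqrt{1+h^2+q}-h\le\frac{1+q}{1+h}\le(1+h)^{-1/3}\le(1+g^2)^{-1/192}.
\]
The third inequality follows from $(1+q)^3\le(1+2q)^2\le(1+h)^2$. The fourth follows from $(1+h)^{64}\ge(1+g|v|)^2\ge1+g^2$.

Write $H^\top H=\|H\|_F^2\sum_lp_lv_lv_l^\top$, with unit vectors $v_l$ and probability weights $p_l$. By concavity and Proposition~\ref{prop:sb},
\[
\sum_k\log(1+|HU_k|^2)\ge\sum_lp_l\sum_k\log\big(1+\|H\|_F^2\ip{v_l}{U_k}^2\big)\ge cn\log(1+\|H\|_F^2).
\]
The same proposition bounds $\sum_k|EU_k|^2$, which proves \eqref{eq:cum}.

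\emph{Conclusion.} Lemma~\ref{lem:exp} gives $n\|E\|_F^2\le C\Lambda_o$ and $\Lambda_j\le Cn\|H\|_F^2+2\Lambda_o$. By concavity, $\Psi(\Lambda_j)\le C\Psi(n\|H\|_F^2)+2\Lambda_o$. Hence \eqref{eq:cum} implies $K_j\le C\Lambda_o-2b\Psi(\Lambda_j)$ for some $b\in(0,1]$ that does not depend on $\varepsilon$ or $\kappa$. Choose $\varepsilon=b/C_1$ and $\kappa=C_1(2+\log(1/\varepsilon))$. Then \eqref{eq:union} and Lemma~\ref{lem:weights} give the event.
\end{proof}

\section{Main oracle inequality and its optimality}

\begin{theorem}\label{thm:main}
There are constants $c,C$, depending only on $(M,\vartheta)$, with the following property. Suppose that Assumption~\ref{ass} holds, that $T\ge CD\log(2D/\delta)$, and that one of the regimes \emph{(L)}, \emph{(B)}, \emph{(S)} applies. Then the corresponding estimator \eqref{eq:est} satisfies, with probability at least $1-\delta$,
\[
\|\widehat A-A_0\|_F^2\le C\inf_{r,s}\ \inf_{\bar A\in\mathcal M_{r,s}}\Big\{\|\bar A-A_0\|_F^2+\frac{rd+s\log(ed^2/s)+\log(1/\delta)}T\Big\}.
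\]
\end{theorem}

\begin{proof}
Choose $(r,s,\bar A)$ attaining \eqref{eq:risk} within a factor two. If $\|\bar A\|_F>2a\sqrt d$, replace $\bar A$ by $0$, which is closer to $A_0$. In regime (S) we have $N_{r,s}\le2T\mathcal R\le\varepsilon n$, so this model is retained.

Let $A_o$ be a point of its net within distance $\sqrt{N_{r,s}/T}$ of $\bar A$. Since $A_0\in\mathcal K$, both $\|\Pi A_o-A_0\|_F$ and $\|A_o-\Pi A_o\|_F$ are at most $\|A_o-A_0\|_F$. Thus $\Lambda_o+w_o\le CT\mathcal R$. Proposition~\ref{prop:tests} and Theorem~\ref{thm:det} give
\[
\Psi\big(T\|\widehat A-A_0\|_F^2\big)\le CT\mathcal R
\]
with probability at least $1-\delta$. This is the claim in (L) and (B). In (S) the right side is at most $n$ when $c$ is small, and $\Psi(x)\le n$ implies $x\le2\Psi(x)$.
\end{proof}

\begin{corollary}
If $A_0\in\mathcal M_{r,s}$, then \eqref{eq:new} holds under the conditions of Theorem~\ref{thm:main}. In particular, under Assumption~\ref{ass} with $D=Md$ and the first two conditions of \emph{(S)}, it holds at every admissible mesh as soon as $T\ge C\{N_{r,s}+d\log(2d/\delta)\}$.
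\end{corollary}

In regimes (L) and (B), the stationary law enters only through $D$, and $D$ appears only in the sample-size conditions. The slow-mode example of the introduction has $D=d$.

We turn to optimality. By case (a) after Assumption~\ref{ass}, the models used in parts 1 and 2 below satisfy that assumption with $a=\vartheta=2$, $D=2d$ and a numerical $M$. Let $\mathfrak P$ be the class of models with these constants.

\begin{theorem}\label{thm:lower}
Let $d$ exceed a numerical constant. The following hold with numerical $c,C$. Parts 1 and 2 remain true if the whole path on $[0,T]$ is observed.
\begin{enumerate}
\item \emph{Rate.} Let $0\le r\le d$, $2d\le s\le d^2$ and $T\ge Cd\log(d/\delta)$. For every estimator there is a Brownian model in $\mathfrak P$ with $A_0\in\mathcal M_{r,s}$ such that
\[
\Pp\big(\|\widehat A-A_0\|_F^2\ge c\{N_{r,s}+\log(1/\delta)\}/T\big)>\delta .
\]
\item \emph{Horizon.} Let $d$ be even and $d\le T\le\frac12d\log d$. For every estimator there is a model in $\mathfrak P$ with $A_0\in\mathcal M_{0,2d}$ such that $\|\widehat A-A_0\|_F^2\ge c\sqrt d$ with probability at least $1/2$. In this range $N_{0,2d}/T\le C\log d$.
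\item \emph{Mesh.} For every $\Delta$ there are two distinct drifts in $\mathcal M_{0,d+2}$ with $\Delta\|A\|_\op=\sqrt{\pi^2+\Delta^2}$ that give the same law of the observations under standard Brownian noise.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We use antisymmetric perturbations, as in \citet{GM} and \citet{DS}. Let $Z$ be a standard Brownian motion and $A=I+W$, with $W^\top=-W$ and $\|W\|_\op\le1$. The stationary law is always $N(0,I/2)$. By Girsanov's theorem, the Kullback--Leibler divergence between two such path laws is $T\|W-W'\|_F^2/4$.

Fix $p$ positions in the upper right $\lfloor d/2\rfloor\times\lfloor d/2\rfloor$ block, and let $1\le k\le p/8$. There are at least $\exp(ck\log(ep/k))$ subsets of size $k$ whose pairwise symmetric differences have size at least $k/2$ \citep[Lemma 4.10]{Mas}. Each subset supports a sign matrix of operator norm at most $C\sqrt d$, because independent random signs have this property with positive probability. Extend these matrices antisymmetrically and multiply by $h$, where $h^2=c'\log(ep/k)/T$.

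The resulting matrices satisfy $\|W\|_\op\le1$. Their squared distances are at least $kh^2$, and their divergences from $W=0$ equal $Tkh^2/2$. For small $c'$, Fano's inequality gives squared error at least $ck\log(ep/k)/T$ with probability at least $1/2$ under one of them.

Using the whole block and $k=\lfloor s/4\rfloor\wedge\lfloor p/8\rfloor$ gives the term $s\log(ed^2/s)$; here $\|A\|_0\le d+2k\le s$. For $r\ge2$, using $\lfloor r/2\rfloor$ columns of the block and $k=\lfloor p/8\rfloor$ gives the term $rd$; here $\rank W\le r$. For $r\le1$ we have $rd\le s$.

Finally compare $W=0$ with $W=h(E_{12}-E_{21})$, where $h^2=\log(1/\delta)/(2T)$. By the Bretagnolle--Huber inequality \citep[Chapter 2]{Tsy}, a test between two laws at divergence $\mathrm{KL}$ has average error at least $e^{-\mathrm{KL}}/4$. Here this equals $\delta^{1/4}/4>\delta$. The largest of the three bounds gives the claim.

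2. Let the first $d/2$ coordinates of $Z$ be standard Brownian motions. Let the others be compound Poisson processes with rate $1/d$ and symmetric jumps $\pm\sqrt d$. All coordinates are independent, so $\Sigma_Z=I$. Take
\[
A_\omega=I+\sum_{j\le d/2}\omega_jE_{j,j+d/2},\qquad\omega\text{ uniform on }\{0,1\}^{d/2}.
\]
Then $\|e^{-tA_\omega}\|_\op\le(1+t)e^{-t}$, so $\tr\Sigma\le2d$. The system splits into $d/2$ independent pairs.

In pair $j$, reveal also the entire two-sided path $Y$ of the jump coordinate. The other coordinate is a stationary Gaussian OU process minus $\omega_jg_t$, where $g_t=\int_{-\infty}^te^{-(t-u)}Y_u\,du$. Given $Y$, the divergence between the two values of $\omega_j$ is $g_0^2+\frac12\int_0^TY_t^2dt$.

With probability $e^{-T/d}$, independently of the past, there is no jump in $[0,T]$. The divergence is then at most $g_0^2+Y_0^2/4$. This variable has mean $3/8$, so it is at most one with probability at least $1/2$. The Bayes error for $\omega_j$ is therefore at least $e^{-T/d}/(8e)\ge1/(8e\sqrt d)$.

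The $\omega_j$ are independent under the posterior. Hence the number of errors of any rule stochastically dominates a binomial variable with mean at least $\sqrt d/(16e)$. Apply this to the rule that rounds the entries of $\widehat A$. Each error costs at least $1/4$ in squared loss, and Chebyshev's inequality completes the proof.

3. This is classical aliasing \citep{Phi}. The drifts $I\pm(\pi/\Delta)(E_{12}-E_{21})$ have the same transition matrix $e^{-\Delta A}$ and the same stationary law $N(0,I/2)$.
\end{proof}

\section{Computation and tuning}\label{sec:comp}

The estimator \eqref{eq:est} uses the regime and the numbers $(M,a,\vartheta,D)$. It does not use $r$, $s$ or $\delta$. Its candidate set is exponentially large. For incoherent decompositions, the same instruments give a polynomial-time method based on the penalty of \citet{Pal}.

We work in regime (L), with $Q$ and all sums taken from the second half. Define
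\[
\widehat G_1=\widetilde\Theta(I-Q^\top)+\frac\gamma\theta\sum_k\chi\big(\theta(y_k-\widetilde\Theta U_k)z_k^\top\big),\qquad\theta=\sqrt{\ell/(nd)} .
\]
Define $\widehat G_2$ in the same way, with $\chi$ applied entrywise and $\theta=\sqrt{\ell/n}$. Let $\widehat G$ solve the convex feasibility problem
\[
\|\widehat G-\widehat G_1\|_\op\le C\sqrt{d\ell/n},\qquad\|\widehat G-\widehat G_2\|_\infty\le C\sqrt{\ell/n},
\]
with $\widehat G=0$ if there is no solution. Let $\prox(Y)=L+S$, where $(L,S)$ minimizes
\[
\tfrac12\|Y-L-S\|_F^2+\lambda_*\|L\|_*+\lambda_1\|S\|_1 .
\]
Starting from $A^{(0)}=0$, iterate
\[
A^{(i+1)}=\Pi\prox\Phi(A^{(i)}),\qquad\Phi(A)=A+\frac\sigma{\sqrt\Delta}\big\{\widehat G-\Theta(A)(I-Q^\top)\big\}.
\]

For $\xi\ge1$, call $(\bar L,\bar S)$ \emph{$\xi$-incoherent} if the rows of the singular vector matrices $U,V$ of $\bar L$ have squared norm at most $\xi/d$, and each row and column of $\bar S$ has at most $\sqrt{d/\xi}/32$ nonzero entries. Conditions of this kind are due to \citet{CSPW} and \citet{HKZ}.

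\begin{theorem}\label{thm:poly}
Assume the conditions of Theorem~\ref{thm:main} in regime \emph{(L)}, and let $a\Delta\le1/4$. Take $\lambda_*=C\sqrt{d\ell/T}$ and $\lambda_1=8\sqrt{\xi/d}\,\lambda_*$. With probability at least $1-\delta$, for all $i\ge C\log(dT)$ and all $\xi$-incoherent pairs with $\rank\bar L\le r$ and $\|\bar S\|_0\le s$, $s\ge1$,
\[
\|A^{(i)}-A_0\|_F^2\le C\Big\{\|\bar L+\bar S-A_0\|_F^2+\frac{(rd+\xi s)\ell}T\Big\}.
\]
\end{theorem}

\begin{proof}
We work on the events of Propositions~\ref{prop:instr} and \ref{prop:pilot}. By \eqref{eq:second} and \eqref{eq:ident}, the variance terms in Lemma~\ref{lem:matrix}(2) are at most $2d\theta^2/\gamma$ for $\widehat G_1$, and at most $2\theta^2/\gamma$ for each entry of $\widehat G_2$. So $\Theta_0(I-Q^\top)$ is feasible outside a further event of probability $\delta/4$. Then $\Phi(A_0)=A_0+W$, with $\|W\|_\op\le\lambda_*/2$ and $\|W\|_\infty\le\lambda_1/2$.

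Let $\bar A=\bar L+\bar S$. Write $\prox(\bar A+W)-\bar A=H=H_L+H_S$, where $H_L,H_S$ are the errors of the two components. Put
\[
p=\lambda_*\|P_{\mathcal T}H_L\|_*+\lambda_1\|P_\Omega H_S\|_1,\qquad p'=\lambda_*\|P_{\mathcal T^\perp}H_L\|_*+\lambda_1\|P_{\Omega^c}H_S\|_1 .
\]
Optimality and decomposability of the two norms give $\|H\|_F^2\le3p-p'$.

Incoherence gives $\|P_{\mathcal T}E_{jl}\|_*\le2\sqrt{\xi/d}$ for all $j,l$. It also shows that sign matrices supported on $\Omega$ have operator norm at most $\sqrt{d/\xi}/32$. Hence
\[
\lambda_*\|P_{\mathcal T}H_S\|_*\le\tfrac14\lambda_1\|H_S\|_1,\qquad\lambda_1\|P_\Omega H_L\|_1\le\tfrac14\lambda_*\|H_L\|_* .
\]
Substituting $H_L=H-H_S$ and $H_S=H-H_L$ in $p$, we get
\[
p\le(\lambda_*\sqrt{2r}+\lambda_1\sqrt s)\|H\|_F+\tfrac14(p+p').
\]
It follows that $\|H\|_F\le4(\lambda_*\sqrt{2r}+\lambda_1\sqrt s)$.

The exponential series shows that $A\mapsto A-(I-e^{-\Delta A})/\Delta$ is $(e^{a\Delta}-1)$-Lipschitz on $\mathcal K$. Since $\|Q\|_\op\le1/4$, the map $\Phi$ has Lipschitz constant at most $\frac54e^{a\Delta}-1\le\frac23$ there. Both $\Pi$ and $\prox$ are nonexpansive, the latter being the proximal map of a norm. Therefore
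\[
\|A^{(i+1)}-A_0\|_F\le\tfrac23\|A^{(i)}-A_0\|_F+2\|\bar A-A_0\|_F+\|H\|_F .
\]
Iterating from $\|A^{(0)}-A_0\|_F\le a\sqrt d$ proves the theorem.
\end{proof}

For bounded $r$ and $\xi$, fixed $\delta$, $D=O(d)$ and $d\le s\le d^{3/2}$, this bound has the order of \eqref{eq:new}.

\section{Discussion}

Estimating the total drift at the minimax rate does not require its two components to be identifiable. The set of sums has local entropy of order $rd+s\log(ed^2/s)$ however strongly the components cancel, and the exact transition preserves this geometry below the aliasing limit. Predictable instruments then allow testing directly in Frobenius norm, which removes the dependence on the largest stationary variance in regimes (L) and (B).

The results have three limitations. They assume a known bound on $\|A_0\|_\op$ and known constants $M$ and $D$, and the dependence on $M$ has not been optimized. For jump noise outside regime (S), we do not know whether a condition such as $n\gtrsim D^2\ell$ is necessary. Finally, our polynomial-time guarantee needs incoherence, and it loses a factor $\ell$ in the low-rank term and a factor $\xi$ in the sparse term.

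\end{document}
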